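# SignSearch: Robust Online Change Detection with a Tight Computation–Delay Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A change detector for an uncertain linear system should be robust, cheap to run, and quick to react. We determine how far these goals are compatible. Conservatism is measured by a safety factor $\kappa$: the detector must tolerate every matrix in the uncertainty set, and must detect changes that the set cannot explain after being enlarged $\kappa$ times. For $N$ states of bounded dynamic range, the computation required is $2^{\Theta(N/\kappa)}$, up to polynomial factors. The upper bound is attained by SignSearch, a deterministic algorithm for all symmetric convex column-wise uncertainty sets. For changes well above the noise level, its delay matches Lorden's bound to first order. The lower bound applies to every detector, assuming the randomized Exponential Time Hypothesis. Polynomial-time detection therefore becomes possible at $\kappa\asymp N/\log N$. For unrestricted states, we locate this threshold within a logarithmic factor.

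## Introduction

Online change detection (OCD) in power grids and wireless links is often based on the model $x=H\theta+n$, where the state $\theta$ is unknown and varies over time. When $H$ is known, a projection removes the state, and the residual reveals the change. In practice, $H$ is known only up to an uncertainty set.

Zhu, Huang, and Yang (2025) asked for a detector that is robust to this uncertainty, scalable, and delay-optimal. Their method, RoS-Guard, evaluates a mixed-integer program by branch and bound, or approximates it with an unrolled network. Its two theorems combine into a delay bound proportional to the false alarm period $\gamma$, whereas the delay for a known system is logarithmic in $\gamma$. Whether any detector can meet all three goals remained open.

The difficulty lies in the signs of the state. For each sign pattern, the signals that the uncertain model can produce form a convex cone, and there are $2^N$ patterns. Robust optimization usually avoids such enumeration by accepting some conservatism. We determine how much computation this saves. The contributions are as follows:

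- **Algorithm.** With safety factor $\kappa$ and bounded dynamic range, it suffices to examine $\kappa^4 2^{O(N/\kappa)}$ sign patterns. A kernel perceptron selects them from the solutions of convex programs. The resulting detector has delay logarithmic in $\gamma$.
- **Matching lower bound.** Under the randomized Exponential Time Hypothesis (ETH), every detector either performs $2^{\Omega(N/\kappa)}$ work or has delay $\Omega(\gamma)$. A companion bound covers networks with unlimited offline training.
- **General states.** A single convex program handles arbitrary states when $\kappa>N$. For smaller $\kappa$ and polynomial dynamic range, the cost is at most $2^{\widetilde O(N/\sqrt\kappa)}$.

## Related Work

Li, Yılmaz, and Wang (2015) and Zhang and Wang (2021) treat unknown time-varying states with a known matrix. Robust detection based on least favorable distributions (Unnikrishnan, Veeravalli, and Meyn 2011) requires a stochastic ordering of the hypotheses. The near-optimal detectors of Cao et al. (2016) require a convex nuisance set. An uncertain matrix acting on an unknown state need not provide either property.

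Deciding whether an interval matrix can explain a given vector is the problem of Oettli and Prager (1964). It is NP-hard (see Kreinovich et al. 1998), as is structured model invalidation (Toker and Chen 1998). Coxson and DeMarco (1994) and Fu (1997) prove inapproximability for related robustness margins. These results give no trade-off between conservatism and running time.

Measuring conservatism by enlarging the uncertainty set follows Ben-Tal and Nemirovski (2002). Trade-offs of a similar form are known for combinatorial problems such as independent set (Chalermsook, Laekhanukit, and Nanongkai 2013).

Our algorithm combines two classical ideas. One is local maximization over signs, from Bang's (1951) plank theorem. The other is the kernel perceptron (Novikoff 1962; Aizerman, Braverman, and Rozonoer 1964). The relaxation for $\kappa>N$ uses Ball's (1991) plank theorem, which T. Zhang (2026) recently applied to the componentwise distance to singularity.

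## Problem Statement

After normalizing the noise, the observations are
$$
x^{(t)}=m^{(t)}+n^{(t)},\qquad
m^{(t)}=\begin{cases}H\theta^{(t)},&t<t_a,\\ (H+\Delta H^{(t)})\theta^{(t)},&t\ge t_a,\end{cases}
\tag{1}
$$
where the $n^{(t)}$ are i.i.d. $\mathcal N(0,I_M)$. The states $\theta^{(t)}\in\mathbb R^N$ and the perturbations are deterministic and unknown.

**Uncertainty.** Let $\bar H$ be a nominal matrix with columns $\bar{\mathbf h}_i$, and let $\mathcal B_i=-\mathcal B_i\subset\mathbb R^M$ be compact convex sets. Boxes, ellipsoids, and D-norm balls are examples. For $\kappa\ge1$, define
$$
\mathcal S_\kappa=\{H:\mathbf h_i\in\bar{\mathbf h}_i+\kappa\mathcal B_i\ \ \forall i\},\qquad
\mathcal K_\kappa=\{H\theta:H\in\mathcal S_\kappa,\ \theta\in\mathbb R^N\}.
$$
The true matrix lies in $\mathcal S_1$. Our upper bounds also hold if it varies over time within $\mathcal S_1$.

**States.** The states have *dynamic range* $R$ if they belong to
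$$
\Theta_R=\{\theta:\max_i|\theta_i|\le R\min_i|\theta_i|\}.
$$
Their signs and overall scale are unrestricted. For example, the real coordinates of 64-QAM symbols have $R=7$. Write $\mathcal K^R=\{H\theta:H\in\mathcal S_1,\ \theta\in\Theta_R\}$.

**Changes.** A change is $(\kappa,\rho)$-*visible* if
$$\operatorname{dist}(m^{(t)},\mathcal K_\kappa)\ge\rho\qquad\text{for all }t\ge t_a.$$
Without uncertainty, this says that the component of the change orthogonal to the columns of $H$ has norm at least $\rho$. A larger safety factor $\kappa$ excuses the detector from more changes.

**Criteria.** We minimize Lorden's delay
$$
J(\Gamma)=\sup\ \operatorname{ess\,sup}\ \mathbb E\big[(\Gamma-t_a+1)^+\mid\mathcal F_{t_a-1}\big].
$$
The supremum is over change times, admissible matrices and states, and visible changes. For every admissible sequence without a change, we require
$$
\mathbb P_\infty(\Gamma\le\gamma)\le\tfrac12. \tag{2}
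$$
Our detector also satisfies $\mathbb E_\infty\Gamma\ge\gamma$. The lower bounds use (2), because a constraint on the mean alone can be met by a rule that almost always alarms at once.

**Cost.** Running times refer to rational parameters and polytopes $\mathcal B_i$. We write $L$ for the bit length of the system, the parameters, and one rounded sample. For other convex sets, the same bounds count arithmetic operations and calls to a convex solver.

## SignSearch

We first compute a likelihood statistic for one sign pattern, and then search over patterns. We next give a relaxation for unrestricted states, followed by the stopping rule.

### Generalized Log-likelihood Ratio on One Orthant

For $\epsilon\in\{\pm1\}^N$, let $\mu$ solve the convex program
$$
\max_\mu\ 2\mu^Tx-\|\mu\|^2
\quad\text{s.t.}\quad
\epsilon_i\bar{\mathbf h}_i^T\mu+\kappa\max_{e\in\mathcal B_i}e^T\mu\le0\quad\forall i. \tag{3}
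$$
For polytopes, dualizing the inner maxima, as in RoS-Guard, gives a convex quadratic program. It can be solved exactly in polynomial time (Kozlov, Tarasov, and Khachiyan 1980).

The norm $\|\mu\|$ is the distance from $x$ to the signals that $\mathcal S_\kappa$ produces from states with signs $\epsilon$. The solution also provides weights
$$w_i=-\epsilon_i\bar{\mathbf h}_i^T\mu\ge0.$$
Lemma 1 shows that any pair $H\in\mathcal S_1$, $\theta\in\mathbb R^N$ with $\|x-H\theta\|<\|\mu\|$ satisfies
$$
\sum_iw_i\Big(\frac{|\theta_i|}{\kappa}-\epsilon_i\theta_i\Big)>0. \tag{4}
$$
Thus an unsuccessful guess $\epsilon$ comes with a hint. Under the weights $w_i|\theta_i|$, its correlation with the correct signs is below $1/\kappa$.

### Searching over Orthants

Let $\epsilon^i$ denote $\epsilon$ with its $i$-th sign flipped. If $\kappa<8R$, solve (3) for all sign patterns and return the smallest $\|\mu\|$. Otherwise, set $\beta=4R/\kappa$ and
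$$
\phi(u)=\bigotimes_{j=1}^N\big(1,\sqrt\beta\,u_j\big),\qquad\text{so that}\qquad
\langle\phi(u),\phi(u')\rangle=\prod_j(1+\beta u_ju_j').
$$

> **Algorithm 1: SignSearch**
>
> Initialize $y=0$, $\epsilon=\mathbf 1$, and $G^2=(1+\beta)^N$. Repeat $T=\lceil\kappa^4e^{24RN/\kappa}\rceil$ times:
>
> 1. While some single flip increases $\langle y,\phi(\epsilon)\rangle$ by more than $G^2$, make that flip.
> 2. Solve (3) and record $\|\mu\|$. If $w=0$, leave the loop.
> 3. Update $y\leftarrow y+\sum_i\dfrac{w_i}{\|w\|_1}\big(\phi(\epsilon^i)-\phi(\epsilon)\big)$.
>
> Output the smallest recorded value $d(x)$.

The vector $y$ is stored as a list of updates, and inner products are evaluated by the product formula.

### Relaxation for Unrestricted States

For $\kappa>N$, put $p_0=1-N/\kappa$ and $p_1=\dots=p_N=1/\kappa$. Define
$$
d_0(x)^2=\inf\ \sum_{j=0}^Np_j\big\|s^jx-\bar H\theta^j-z^j\big\|^2. \tag{5}
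$$
The variables are $r\in\mathbb R_+^N$, $s^j\in\mathbb R$, $\theta^j\in\mathbb R^N$, and $z^j\in\sum_ir_i\mathcal B_i$. They are subject to $s^0=1$ and $\theta^j_j=r_j$ for $j\ge1$. This is one convex program, and it is a quadratic program for polytopes.

### Stopping Rule

Suppose a statistic $d$ satisfies, for some $c\in(0,1]$ and every admissible pre-change mean $m$,
$$
c\operatorname{dist}(x,\mathcal K_\kappa)-1\le d(x)\le\|x-m\|+1. \tag{6}
$$
The slack of $1$ allows for rounding. With $\bar\rho=c\rho-2\sqrt M-2$ and $V_0=0$, use the CUSUM rule
$$
\begin{aligned}
v_t&=\bar\rho\big(d(x^{(t)})-\sqrt M-1\big)-\bar\rho^2/2,\\
V_t&=\max\{V_{t-1},0\}+v_t,\\
\Gamma&=\min\{t:V_t\ge\ln2\gamma\}.
\end{aligned}\tag{7}
$$

## Theoretical Analysis

We bound the cost of the statistic, then the false alarms and the delay, and finally prove the matching lower bound. Complete proofs are in Appendix A.

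### Upper Bounds on Computation

**Theorem 1.** *For all $R,\kappa\ge1$ and every $x$, SignSearch solves at most $\lceil\kappa^4e^{24RN/\kappa}\rceil$ programs (3) and returns a value with*
$$
\operatorname{dist}(x,\mathcal K_\kappa)\le d(x)\le\operatorname{dist}(x,\mathcal K^R). \tag{8}
$$
*Its running time is $2^{O(RN/\kappa)}\operatorname{poly}(L,\kappa)$.*

*Proof sketch.* Consider $F(\epsilon)=\prod_j(1+\beta\epsilon_j\theta_j)$. Flipping a sign chosen according to $w$ may decrease $F$ to first order, but (4) limits this loss, and the second-order gain exceeds it. Each unsuccessful round is therefore a perceptron update with margin $2^{-O(\beta N)}/\kappa^2$.

The next theorem relaxes or removes the restriction on the states.

**Theorem 2.**

*(a) For $1\le\kappa\le N$, a variant of SignSearch attains (8) in time*
$$\exp\!\big(O(N\kappa^{-1/2}\log^2(2RN))\big)\operatorname{poly}(L).$$

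*(b) For $\kappa>N$, the polynomial-time statistic (5) satisfies*
$$(1-N/\kappa)\operatorname{dist}(x,\mathcal K_\kappa)\le d_0(x)\le\operatorname{dist}(x,\mathcal K_1).$$

*Proof sketch.* For (a), the search also guesses the binary order of magnitude of each state. For (b), Ball's theorem combines the $N+1$ copies in (5) into one explanation with no small coordinate.

Part (a) also covers all states with $\|\theta\|_\infty\le U$. Let $\omega$ bound the column norms in $\mathcal S_1$. Raising small coordinates to modulus $1/(2N\omega)$ moves $H\theta$ by at most $1/2$. Hence (6) holds with $c=1$ if we take $R=\max\{1,2N\omega U\}$.

### False Alarms and Worst-Case Detection Delay

**Theorem 3.** *If (6) holds and $\bar\rho>0$, then rule (7) satisfies (2), has $\mathbb E_\infty\Gamma\ge\gamma$, and obeys*
$$
J(\Gamma)\le\frac{2\ln2\gamma}{\bar\rho^2}+1+\frac{2\sqrt M}{\bar\rho}.
$$

*Proof sketch.* By (6), the increments are bounded above before the change, and below after it, by functions of the noise alone. Gaussian concentration and Wald's identity then apply.

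For SignSearch we have $c=1$, so $\bar\rho/\rho\to1$ as $\rho/\sqrt M\to\infty$. An observer who knows $H$, the states, and a constant change of norm $\rho$ needs delay $(1+o(1))\,2\ln\gamma/\rho^2$ as $\gamma\to\infty$ (Lorden 1971). The leading constant therefore cannot be improved in general.

### Lower Bounds for All Detectors

Randomized ETH states that, for some $\delta_0>0$, no bounded-error algorithm decides 3-SAT with $k$ clauses in time $O(2^{\delta_0k})$. This form follows from the usual one by the sparsification lemma (Impagliazzo, Paturi, and Zane 2001).

**Theorem 4.** *Let $R\ge7$. Let $\kappa,\rho,\gamma,W$ be positive integer functions of $N$, computable in time $\operatorname{poly}(N)$, with $\kappa$ nondecreasing. Consider any randomized detector for box uncertainty that satisfies (2) and takes at most $W$ steps per sample.*

*(a) Assume randomized ETH and $N/(\kappa\log N)\to\infty$. For an absolute constant $c_0>0$ and infinitely many $N$, some system with $M=O(N)$ has*
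$$J>\min\big\{\gamma/4,\ 2^{c_0N/\kappa}/W\big\}.$$

*(b) Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Suppose $\kappa\le N^{1-\varepsilon}$ for some $\varepsilon>0$, and $W$ and $\gamma$ are polynomially bounded. There is a fixed sequence of systems on which $J>\gamma/4$ for infinitely many $N$. This holds even if the detector is a polynomial-size circuit designed for each system with unlimited offline computation.*

*Proof sketch.* A group of $O(\kappa)$ uncertain sensors forces one state to be close to $\pm1$, even after the uncertainty is enlarged. Thus $N$ states encode $\Omega(N/\kappa)$ Boolean variables, and a quick detector decides satisfiability.

The hard instances have a fixed matrix and a constant mean, and all their admissible matrices have full column rank. Theorem 4 applies in particular to detectors designed for unrestricted states. Part (b) covers unrolled networks of polynomial size and precision. Their worst-case delay is within a constant factor of the rule that ignores the data and stops at time $\gamma+1$.

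### The Trade-off

**Corollary.** *Fix $R\ge7$, and make the assumptions of Theorem 4(a). Suppose $L=\operatorname{poly}(N)$ and $\rho\ge3\sqrt M+2+\sqrt{\ln2\gamma}$. With $W$ steps per sampling period, the best delay $J^*$ that a detector can guarantee over all systems satisfies*
$$
\min\Big\{\frac\gamma4,\ \frac{2^{c_0N/\kappa}}{W}\Big\}\ \le\ J^*\ \le\ \min\Big\{\gamma+1,\ 6\Big\lceil\frac{2^{CN/\kappa}}{W}\Big\rceil\Big\}.
$$
*Here $C$ depends only on $R$. The upper bound holds for all large $N$, and the lower bound holds, for each detector, for infinitely many $N$.*

*Proof.* The lower bound is Theorem 4(a). For the upper bound, put $q=\lceil2^{CN/\kappa}/W\rceil$ and process every $q$-th sample, which Theorem 1 allows. By Theorem 3, at most $5$ processed samples are needed on average, and computing the last update adds $q$ periods. Alternatively, stop at time $\gamma+1$. ∎

For fixed $R$, SignSearch runs in polynomial time when $\kappa=\Theta(N/\log N)$, and hence for all larger safety factors. Theorem 4(a) excludes quick polynomial-time detection when $\kappa=o(N/\log N)$. For unrestricted states, $\kappa=2N$ suffices by Theorem 2(b).

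## Conclusion

Under standard complexity assumptions, a detector for uncertain linear systems cannot be nonconservative, efficient, and quick at the same time. For bounded dynamic range, the exponent of the required computation is $\Theta(N/\kappa)$, and SignSearch attains it.

For polynomial dynamic range, the exponent is only shown to lie between $\Omega(N/\kappa)$ and $\widetilde O(N/\sqrt\kappa)$. The delay guarantee does not cover changes smaller than about $2\sqrt M$, or changes visible only by comparing different samples. The constants have not been optimized, and no experiments are reported.

## Appendix A: Theoretical Analysis

### Proof of Theorem 1

We use two lemmas. The first interprets program (3), and the second bounds the length of the search.

**Lemma 1.** *The solution of (3) satisfies $\|\mu\|\ge\operatorname{dist}(x,\mathcal K_\kappa)$ and $w\ge0$. If $H\in\mathcal S_1$ and $\|x-H\theta\|<\|\mu\|$, then (4) holds.*

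*Proof.* Since $\mathcal B_i=-\mathcal B_i$, the convex cone
$$C_\epsilon=\sum_i\operatorname{cone}(\epsilon_i\bar{\mathbf h}_i+\kappa\mathcal B_i)$$
is contained in $\mathcal K_\kappa$. The feasible set of (3) is its polar cone, and $\mu$ is the projection of $x$ onto that polar. Moreau's decomposition gives $\|\mu\|=\operatorname{dist}(x,C_\epsilon)$ and $\mu^Tx=\|\mu\|^2$.

The constraints give $w_i\ge\kappa|e^T\mu|$ for every $e\in\mathcal B_i$. Hence $w\ge0$ and
$$
\sum_iw_i\Big(\frac{|\theta_i|}\kappa-\epsilon_i\theta_i\Big)\ge\mu^TH\theta\ge\|\mu\|^2-\|\mu\|\,\|x-H\theta\|>0.\qquad∎
$$

For later use, we analyze a more general form of Algorithm 1. It moves among finitely many *labels* $\lambda$. Each label has a sign vector $\epsilon(\lambda)$, at most $2N+1$ neighbors, and a feature vector with $\|\phi(\lambda)\|\le G$. Step 1 moves to a neighbor as long as this increases $\langle y,\phi(\lambda)\rangle$ by more than $G^2$. Step 2 solves (3) for $\epsilon(\lambda)$. Step 3 adds to $y$ the vector
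$$
a=\sum_{\lambda'}q(\lambda')\big(\phi(\lambda')-\phi(\lambda)\big).
$$
The weights $q(\lambda')\ge0$ on the neighbors depend only on $(\lambda,w)$ and sum to at most $2$.

**Lemma 2.** *Suppose that for each nonzero $\theta\in\Theta_R$ there is a vector $y_\theta$ with $\|y_\theta\|\le G$, such that (4) implies $\langle y_\theta,a\rangle\ge\delta>0$. Then the output after $T>20G^4/\delta^2$ rounds satisfies (8). The search evaluates $\operatorname{poly}(N,T)$ inner products of features.*

*Proof.* The first inequality in (8) follows from Lemma 1.

After Step 1 we have $\langle y,a\rangle\le2G^2$, and always $\|a\|\le4G$. Each update therefore increases $\|y\|^2$ by at most $20G^2$. Thus $\|y\|\le\sqrt{20T}\,G$ throughout, and each round makes at most $2\sqrt{20T}$ local moves. Since $y$ is a combination of $O(NT)$ features, the cost bound follows.

Suppose the second inequality in (8) fails. Then some $H\in\mathcal S_1$ and $\theta\in\Theta_R$ have $\|x-H\theta\|<\|\mu\|$ in every round. By Lemma 1, (4) holds in every round. In particular, $\theta\neq0$ and $w\ne0$, so all $T$ updates occur. The final vector satisfies
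$$T\delta\le\langle y_\theta,y\rangle\le\sqrt{20T}\,G^2,$$
which contradicts the choice of $T$. ∎

*Proof of Theorem 1.* If $\kappa<8R$, then $2^N\le e^{24RN/\kappa}$. The cones $C_\epsilon$ cover $\mathcal K_\kappa$, so enumeration returns $\operatorname{dist}(x,\mathcal K_\kappa)$, which satisfies (8).

Otherwise $\beta\le1/2$. Condition (4) is invariant under positive scaling, so we may assume $1/R\le|\theta_i|\le1$ and $\|w\|_1=1$. Take $y_\theta=\phi(\theta)$, whose norm is at most $G$, and put
$$F(\epsilon)=\langle y_\theta,\phi(\epsilon)\rangle=\prod_j(1+\beta\epsilon_j\theta_j)\ge(1-\beta)^N\ge e^{-2\beta N}.$$
With $z=\beta\epsilon_i\theta_i$,
$$
\frac{F(\epsilon^i)}{F(\epsilon)}-1=-2z+\frac{2z^2}{1+z}\ge-2z+z^2.
$$
Moreover,
$$
z^2\ge\frac{\beta^2|\theta_i|}{R}=\frac{4\beta|\theta_i|}{\kappa}\ge\frac{2\beta|\theta_i|}{\kappa}+\frac8{\kappa^2}.
$$
Averaging with the weights $w_i$ and using (4),
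$$
\langle y_\theta,a\rangle\ge F(\epsilon)\Big[2\beta\sum_iw_i\Big(\frac{|\theta_i|}\kappa-\epsilon_i\theta_i\Big)+\frac8{\kappa^2}\Big]\ge\frac{8e^{-2\beta N}}{\kappa^2}=:\delta .
$$
Since $G^4\le e^{2\beta N}$, we have $20G^4/\delta^2<\kappa^4e^{6\beta N}\le T$. Lemma 2 now gives (8).

The data of (3) depend on earlier rounds only through $\epsilon$. Each update coefficient is therefore rational with $\operatorname{poly}(L)$ bits, and the running time is $\operatorname{poly}(T,L)$. ∎

### Proof of Theorem 2

**Part (a).** For $\kappa<40$, enumerate all sign patterns. Otherwise, put $\beta=10/\kappa\le1/4$ and $S=\lceil\log_2R\rceil$.

*The search.* A label is a pair $\lambda=(\epsilon,\ell)\in\{\pm1\}^N\times\{0,\dots,S\}^N$. Let $\tilde w$ be the probability vector proportional to $(w_i2^{-\ell_i})_i$. There are three kinds of moves:

- Flip $\epsilon_i$, with weight $\tilde w_i$.
- Increase $\ell_i$ by one if $\ell_i<S$, with weight $\beta\tilde w_i/14$.
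- Return to $\lambda_0=(\mathbf 1,0)$, with weight $\beta^2/70$.

The weights sum to at most $2$.

*The potential.* Normalize $1/R\le|\theta_j|\le1$, write $z_j=2^{\ell_j}\epsilon_j\theta_j$, and define
$$
F(\lambda)=\prod_j(1+2\beta)^{\ell_j}\,e^{\beta(z_j-|z_j|)}\,\mathbf 1\{\beta z_j^2\le1\}.
$$
Suppose $F(\lambda)>0$, so that $|2\beta z_i|\le1$ for all $i$. Flipping $\epsilon_i$ changes $F$ by the relative amount
$$e^{-2\beta z_i}-1\ge-2\beta z_i+\beta^2z_i^2.$$
Increasing $\ell_i$ changes $F$ by a relative amount of at least
$$\beta(1-2|z_i|-5z_i^2)\ge\beta(\tfrac12-7z_i^2).$$
Indeed, if $4\beta z_i^2\le1$, the ratio of the new value to the old is at least $e^{\beta-2\beta|z_i|}$. If $4\beta z_i^2>1$, the relative change is $-1$, and the left side of the display is below $-1$.

With weights $1$ and $\beta/14$, these two moves contribute at least
$$
-2\beta z_i+\beta^2\Big(\frac{z_i^2}2+\frac1{28}\Big)\ \ge\ 2\beta\Big(\frac{|z_i|}\kappa-z_i\Big)+\frac{\beta^2}{70},
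$$
where we used $z^2/2+1/50\ge|z|/5$. If $\ell_i=S$, then $|z_i|\ge1$, and the flip alone gives this bound.

Condition (4) says that $\sum_i\tilde w_i(|z_i|/\kappa-z_i)>0$. The first two kinds of moves therefore have weighted gain at least $\beta^2F(\lambda)/70$. This also holds when $F(\lambda)=0$, because $F\ge0$. Adding the return move gives
$$
\sum_{\lambda'}q(\lambda')\big(F(\lambda')-F(\lambda)\big)\ge\frac{\beta^2}{70}F(\lambda_0)\ge\frac{\beta^2}{70}e^{-2\beta N}=:2\delta. \tag{9}
$$

*The features.* Write $F=(1+2\beta)^{\sum_j\ell_j}e^{-Y}\mathbf 1\{Z=0\}$, where
$$
Y=\sum_j\beta(|z_j|-z_j)\mathbf 1\{\beta z_j^2\le1\}\in[0,2\sqrt\beta N],\qquad Z=\sum_j\mathbf 1\{\beta z_j^2>1\}.
$$
Let $\eta=\delta(1+2\beta)^{-NS}/12$. Since $\beta N\ge10$, we have $\ln(1/\eta)=O(\beta N\log(2RN))$.

A Taylor polynomial of degree $O(\sqrt\beta N+\ln(1/\eta))$ approximates $e^{-Y}$ within $\eta$. Its coefficients have absolute sum at most $e$.

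There is also a polynomial of degree $D'\le N$, with $D'=O(\sqrt{N\ln(1/\eta)})$, that approximates $\mathbf 1\{Z=0\}$ within $\eta$ on $\{0,\dots,N\}$ (Buhrman et al. 1999). Newton interpolation at $0,\dots,D'$ shows that its coefficients have absolute sum $2^{O(D')}$.

The product $p(Y,Z)$ of these polynomials has degree at most $D=O(\sqrt\beta N\log(2RN))$. It approximates $e^{-Y}\mathbf 1\{Z=0\}$ within $3\eta$.

Let $\chi(\lambda)$ consist of a constant entry $1$, together with the indicator vector of $(\epsilon_j,\ell_j)$ for each $j$. Each of $1,Y,Z$ is the inner product of $\chi(\lambda)$ with a vector that depends only on $\theta$ and has entries in $[0,1]$. Taking tensor products, we obtain
$$
p(Y,Z)=\langle y_\theta,\chi(\lambda)^{\otimes D}\rangle,\qquad \|y_\theta\|\le\big(2N(S+1)\big)^{O(D)}.
$$
Set $\phi(\lambda)=(1+2\beta)^{\sum_j\ell_j}\chi(\lambda)^{\otimes D}$. Inner products of these features are computable in polynomial time, and
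$$|\langle y_\theta,\phi(\lambda)\rangle-F(\lambda)|\le\delta/4.$$
By (9), condition (4) now implies $\langle y_\theta,a\rangle\ge\delta$. Lemma 2 applies with $\ln G+\ln(1/\delta)=O(N\kappa^{-1/2}\log^2(2RN))$. ∎

**Part (b).** Given $H\in\mathcal S_1$ and $\theta$, take $r_i=|\theta_i|$ and
$$(s^j,\theta^j,z^j)=\pm\big(1,\theta,(H-\bar H)\theta\big).$$
Use the sign $+$ for $j=0$ and the sign of $\theta_j$ otherwise. This point is feasible for (5) and has objective $\|x-H\theta\|^2$, which proves the upper bound.

For the lower bound we use Theorem 8 of Ball (1991), with all offsets zero. It states that for a real square matrix $(a_{ij})$ with unit diagonal and positive numbers $p_i$, there are reals $\alpha_j$ such that
$$
\sum_j\alpha_j^2/p_j\le\sum_jp_j\qquad\text{and}\qquad\Big|\sum_ja_{ij}\alpha_j\Big|\ge p_i\quad\forall i .
$$
Fix a feasible point of (5), with objective value $v$. Apply Ball's theorem on the index set $\{0\}\cup\{i:r_i>0\}$, with $a_{0j}=s^j$ and $a_{ij}=\theta_i^j/r_i$. The combination $(s,\theta,z)=\sum_j\alpha_j(s^j,\theta^j,z^j)$ has $|s|\ge p_0$ and $|\theta_i|\ge r_i/\kappa$ for every $i$.

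By the Cauchy–Schwarz inequality, $\sum_j|\alpha_j|\le1$ and $\|sx-\bar H\theta-z\|\le\sqrt v$. Consequently,
$$z\in\sum_ir_i\mathcal B_i\subseteq\sum_i\kappa\theta_i\mathcal B_i,$$
so $\bar H\theta+z\in\mathcal K_\kappa$. The set $\mathcal K_\kappa$ is closed under scalar multiplication. Dividing by $s$ gives $p_0\operatorname{dist}(x,\mathcal K_\kappa)\le\sqrt v$. ∎

### Proof of Theorem 3

Put $h=\ln2\gamma$. Without a change, (6) gives
$$v_t\le U_t:=\bar\rho(\|n^{(t)}\|-\sqrt M)-\bar\rho^2/2.$$
The norm is 1-Lipschitz and $\mathbb E\|n^{(t)}\|\le\sqrt M$, so Gaussian concentration yields $\mathbb Ee^{U_t}\le1$. By Ville's inequality, the partial sums of the $U_t$ from any fixed starting time reach $h$ with probability at most $e^{-h}$.

A union bound over starting times gives $\mathbb P_\infty(\Gamma\le t)\le t/(2\gamma)$. This proves (2), and
$$\mathbb E_\infty\Gamma\ge\int_0^{2\gamma}\Big(1-\frac t{2\gamma}\Big)\,dt=\gamma.$$

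After a visible change, $d(x^{(t)})\ge c\rho-\|n^{(t)}\|-1$. Therefore
$$v_t\ge Y_t:=\bar\rho^2/2+\bar\rho(\sqrt M-\|n^{(t)}\|).$$
The variables $Y_t$, $t\ge t_a$, are i.i.d. and independent of $\mathcal F_{t_a-1}$. Their mean is at least $\bar\rho^2/2$, and they never exceed $\bar\rho^2/2+\bar\rho\sqrt M$.

Let $\tau$ be the number of terms needed for their sum to reach $h$. Then $(\Gamma-t_a+1)^+\le\tau$, and Wald's identity gives
$$\frac{\bar\rho^2}2\,\mathbb E\tau\le h+\frac{\bar\rho^2}2+\bar\rho\sqrt M .\qquad∎$$

### Proof of Theorem 4

We first encode Boolean equations in an uncertain system, and then use a detector to solve them.

**Lemma 3.** *Let $A$ be an integer matrix with $n$ columns and $O(n)$ rows, each of $\ell_1$-norm at most $5$. Let $b$ be an integer vector, let $\kappa,\rho$ be positive integers, and let $N\ge16n\kappa$. In polynomial time, one can construct a box-uncertain system with $N$ states and $O(N)$ sensors, and a vector $m$, such that:*

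1. *The system does not depend on $b$, and every matrix in $\mathcal S_\kappa$ has full column rank.*
2. *If $A\zeta=b$ has a solution in $\{0,1\}^n$, then $m\in\mathcal K^7$.*
3. *Otherwise, $\operatorname{dist}(m,\mathcal K_\kappa)\ge\rho$.*

*Proof.* Put $\tau_l=l/(4\kappa)$ for integers $|l|\le3\kappa$. Every point of $[-3/4,3/4]$ is within $1/(8\kappa)$ of some $\tau_l$.

The states are $s$, $\xi_j$, $u_{jl}$, and $v_{jl}$, for $1\le j\le n$ and $|l|\le 3\kappa$. There are $1+n(12\kappa+3)\le N$ of them. Any remaining states are measured exactly, with value $1$.

Each scalar equation below describes one sensor. Its left side is a row of $H\theta$, and its right side is an entry of $m$. The exactly known rows are
$$
A\xi=2b-A\mathbf 1,\qquad s=1,\qquad \xi_j-u_{jl}=\tau_l,\qquad v_{jl}+\tau_l\xi_j=1.
$$
The uncertain rows are
$$
e\,u_{jl}=\tfrac14,\qquad e\,v_{jl}-\tfrac14\xi_j=0,\qquad \xi_j-e\,s=0.
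$$
Each occurrence of $e$ is a separate matrix entry ranging over $[-1,1]$. In $\mathcal S_\kappa$, it ranges over $[-\kappa,\kappa]$.

If $H\theta=0$, then successively $s=0$, $\xi=0$, and $u=v=0$. This proves claim 1.

Given a Boolean solution $\zeta$, set $\xi=2\zeta-\mathbf 1$, and determine $s,u,v$ from the exact rows. All states then have modulus in $[1/4,7/4]$. The uncertain rows hold with $e=1/(4u_{jl})$, $e=\xi_j/(4v_{jl})$, and $e=\xi_j$, respectively. These values lie in $[-1,1]$, which proves claim 2.

Now put $\eta=1/(32\kappa)$, and suppose that all equations hold within $\eta$ for some entries with $|e|\le\kappa$. The two rows containing $u_{jl}$ give
$$
|\xi_j-\tau_l|\ge\frac1{4\kappa}-2\eta=\frac3{16\kappa}>\frac1{8\kappa}\qquad\text{for all }l.
$$
Hence $|\xi_j|>3/4$. The two rows containing $v_{jl}$ give
$$|1-\tau_l\xi_j|\ge\frac{|\xi_j|}{4\kappa}-2\eta\qquad\text{for all }l.$$
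If $|\xi_j|\ge4/3$, dividing by $|\xi_j|$ shows that $1/\xi_j\in[-3/4,3/4]$ is at distance at least $3/(16\kappa)$ from every $\tau_l$. This is impossible, so $|\xi_j|<4/3$.

Thus $\sigma=\operatorname{sign}\xi$ satisfies $\|\sigma-\xi\|_\infty<1/3$. For $\zeta=(\sigma+\mathbf 1)/2$,
$$2\|A\zeta-b\|_\infty\le\tfrac53+\eta<2.$$
By integrality, $A\zeta=b$. So if there is no Boolean solution, then $\operatorname{dist}(m,\mathcal K_\kappa)\ge\eta$. Multiplying all matrices and $m$ by $\rho/\eta$ proves claim 3 and preserves claims 1 and 2. ∎

*Proof of Theorem 4.* Satisfiability of a circuit with AND and NOT gates reduces to a system as in Lemma 3, of linear size. A NOT gate becomes $\zeta_1+\zeta_2=1$. An AND gate with output $\zeta_3$ becomes $\zeta_1+\zeta_2=2\zeta_3+\zeta_4$, with a fresh variable $\zeta_4$. The output and any prescribed inputs are fixed by equations in one variable.

Suppose a detector guarantees $J\le D\le\gamma/4$. Run it on the system of Lemma 3, using $\lfloor4D\rfloor$ simulated samples $m+n^{(t)}$.

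- If the circuit is satisfiable, the stream is admissible and has no change. By (2), there is no alarm with probability at least $1/2$.
- If it is unsatisfiable, the stream is a visible change at $t_a=1$. To realize it in (1), take $\theta=\mathbf 1$ and $\Delta H=(m-H\mathbf 1)\mathbf 1^T/N$. By Markov's inequality, there is no alarm with probability at most $1/4$.

The detector reads finitely many bits, which can be simulated with polynomial overhead and total variation error below $1/100$. A constant number of repetitions therefore decides satisfiability with bounded error, in time $\operatorname{poly}(N,DW)$.

For a given $n$, let $N$ be the least integer with $N\ge16n\kappa(N)$. It exists because $N/\kappa\to\infty$. Minimality and the monotonicity of $\kappa$ give $N/\kappa(N)\le17n$.

(a) Suppose the bound fails for all large $N$, and take $D=\min\{\gamma/4,2^{c_0N/\kappa}/W\}$. Then $DW\le2^{17c_0n}$, and $\log N=o(n)$. A 3-SAT formula with $k$ clauses has $n=O(k)$, so it is decided in time $2^{O(c_0k)+o(k)}$. For small enough $c_0$, this contradicts randomized ETH.

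(b) For each input length, take the polynomial-size circuit that checks an assignment against an encoded formula. The formula enters only through $b$, so the uncertain system depends only on the input length. Since $N^\varepsilon\le17n$, this system has polynomial size. A detector designed for it can be supplied as advice. If $J\le\gamma/4$ for all large $N$, the simulation places SAT in $\mathrm{BPP/poly}=\mathrm{P/poly}$, contrary to the assumption. ∎
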